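# Bounds on the Capacity of the Binary Deletion Channel with Error $O(1/L)$ at Block Length $L$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fertonani and Duman bounded the capacity of the independent and identically distributed binary deletion channel through an optimization over blocks of $L$ bits. Their error guarantee is of order $(\log L)/L$. We give an upper bound that is a concave maximization over the same $2^L$ input probabilities. It is never larger than theirs, does not increase with $L$, and lies within $K/L$ of the capacity, where $K$ is an absolute constant valid for all deletion probabilities. A lower bound with the same accuracy follows. The logarithm cannot be removed from the earlier upper bound: its worst-case error over the deletion probability is at least $(1/4-o(1))(\log L)/L$. We also show that the exact value of the stationary bound based on $m$ received bits, which underlies recent numerical converses, has relative error $O(1/m)$. Finally, we prove the conjecture of Fertonani and Duman on the single-deletion channel. The constant $K$ is not evaluated, and no new numerical values of the capacity are claimed.

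## I. Introduction

The binary deletion channel removes each input bit independently with probability $d\in(0,1)$ and delivers the other bits in order, without their positions. We put $p=1-d$ and take logarithms to base two. For an input word $x$, we write $Y(x)$ for the output and $W_x$ for its law. By Dobrushin's theorem [1], the capacity is

$$
C=\lim_{L\to\infty}C_4(L),\qquad C_4(L)=\frac1L\max_{P}I(X;Y(X)),\tag{1}
$$

where $P$ ranges over the laws of $X$ on $\{0,1\}^L$. The symbol $C_4$ comes from Fertonani and Duman [2], in whose paper it is the fourth of four genie-aided upper bounds $C_1,\dots,C_4$.

Lower bounds on $C$ start with Gallager [3] and include [4]–[7]. We shall use the bound of Mitzenmacher and Drinea [5], which holds for every $d$:

$$
C\ge p/9.\tag{2}
$$

The behavior of $C$ for small $d$ was determined in [8]–[10].

On the converse side, Fertonani and Duman revealed the block boundaries to the receiver. They proved that

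$$
C_4(L)-\frac{H(M_L)}L\ \le\ C\ \le\ C_4(L),\tag{3}
$$

where $M_L$ is the binomial number of bits received from one block. Their computations were extended in [6], [11]. More recently, Soysal [12] and Papailiopoulos [7] obtained much smaller numerical values from computer-verified certificates. The bounds of [7] enclose $C$ in an interval of width below $0.019$ for every $d$. These certificates have a fixed accuracy. For approximating $C$ to arbitrary accuracy, the best published guarantee known to us is still (3), of order $(\log L)/L$; see [7, Sec. 3.1].

This paper removes the logarithm. We define two concave maximizations $\overline C_L$ and $\underline C_L$ over laws on $\{0,1\}^L$. For every $L\ge1$ and every $d\in(0,1)$, we prove that

$$
C_4(L)-\frac{H(M_L)}L\le\underline C_L\le C\le\overline C_L\le C_4(L),
\qquad \overline C_L-\underline C_L\le\frac KL,\tag{4}
$$

with an absolute constant $K$. No analysis of $C_4$ could give this guarantee, because we also prove that $\sup_d\,(C_4(L)-C)$ has exact order $(\log L)/L$. To reach accuracy $\varepsilon$ for all $d$, the required block length therefore drops from $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ to $O(\varepsilon^{-1})$. The improvement concerns the rate of convergence. Our proof yields a large $K$, and we do not improve the numerical tables of [7].

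The idea is to leave out of the output entropies the part that describes where the output stops. The main work is to show that, given the input, this part is bounded on average whenever the input is close to optimal at every scale. Otherwise the input would often be nearly periodic over a long stretch, and such a stretch carries too little information.

Section II introduces the entropy that we use, and Section III bounds the cost of a block boundary. Section IV gives $\overline C_L$. Section V proves a convergence rate for the stationary bound behind [7]. Section VI treats the error of $C_4$ and proves Conjecture 2 of [2]. Section VII gives $\underline C_L$, and Section VIII concludes.

## II. An Auxiliary Entropy

Unless stated otherwise, constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute; in particular, they do not depend on $d$. The first $j$ bits of a word $A$ are denoted by $A^j$. A non-negative integer variable with mean $\mu$ has entropy at most $\log(e(1+\mu))$, a fact we use several times.

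A *predictor* is a non-negative function $q$ on finite binary words with $q(\varnothing)=1$ and $q(w)=q(w0)+q(w1)$. For a random word $A$ of bounded length, define

$$
\hat H(A)=\min_q E[-\log q(A)].
$$

As a minimum of linear functions, $\hat H$ is concave in the law of $A$. For a random input word $X$ with output $Y=Y(X)$, set

$$
\hat H(Y|X)=\sum_xP(x)\hat H(Y(x)),\qquad \hat I=\hat H(Y)-\hat H(Y|X).
$$

The *boundary cost* of an input word $x$ is

$$
\Lambda(x)=H(Y(x))-\hat H(Y(x)).
$$

We write $I_\ell$ and $\hat I_\ell$ for the mutual information and for $\hat I$ when only the last $\ell$ bits of $X$ are transmitted. For a stationary source, the same symbols refer to any $\ell$ consecutive bits. By [9, Lemma II.2] and its proof, a stationary ergodic source has a rate $I_\infty$, and

$$
I_\infty=\lim_{\ell\to\infty}\frac{I_\ell}{\ell}=\inf_\ell\frac{I_\ell}\ell,\qquad C=\sup I_\infty,\tag{5}
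$$

where the supremum is over such sources.

The first lemma separates the bits of a word from the decisions to stop, in the manner of Ekroot and Cover [13].

**Lemma 1.** *Let $\pi(w)$ be the probability that $w$ is a prefix of $A$, and let $\lambda(w)=\Pr(A=w)/\pi(w)$. Then*

$$
\hat H(A)=\sum_{j\ge1}\Pr(|A|\ge j)\,H\big(A_j\,\big|\,A^{j-1},\,|A|\ge j\big),\tag{6}
$$

$$
0\le H(A)-\hat H(A)\le\min\Big\{H(|A|),\ \log e+E\log\frac1{\lambda(A)}\Big\}.\tag{7}
$$

*Proof.* A predictor chooses one next-bit distribution after each prefix. Minimizing separately at each prefix gives (6).

Now generate $A$ by alternately deciding whether to stop and, if not, drawing a bit. With $h$ the binary entropy function, the chain rule gives

$$
H(A)-\hat H(A)=\sum_w\pi(w)h(\lambda(w)).
$$

This is the total entropy of the stopping decisions, each conditioned on the bits drawn so far. Dropping the conditioning on those bits gives the bound $H(|A|)$. The other bound follows from $h(\lambda)\le\lambda\log(e/\lambda)$. ∎

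**Lemma 2.** *If $A$ and $B$ are independent, their concatenation satisfies $\hat H(AB)\ge\hat H(A)+\hat H(B)$. Consequently, every random input $X$ of length $n$ satisfies*

$$
nC\ \ge\ \hat H(Y)-H(Y|X)\ =\ \hat I_n-E\Lambda(X).\tag{8}
$$

*Proof.* If $q$ is a predictor and $q(a)>0$, then $w\mapsto q(aw)/q(a)$ is also a predictor. The first claim follows by writing

$$
-\log q(AB)=-\log q(A)-\log\frac{q(AB)}{q(A)}
$$

and conditioning on $A$.

Transmit $k$ independent copies of $X$. By (7) and the first claim, the output entropy is at least $k\hat H(Y)$. The conditional output entropy is at most $kH(Y|X)$. Letting $k\to\infty$ in (1) gives (8). ∎

For an infinite input $X_1,X_2,\dots$, let $Y_1,Y_2,\dots$ be the infinite output. Let $T_j$ be the input position of $Y_j$, with $T_0=0$, and let $M_t$ count the surviving bits among the first $t$. Thus $Y(X^t)=Y^{M_t}$. The function $Q(y)=\Pr(Y^{|y|}=y)$ is a predictor.

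The next lemma is the standard comparison of code lengths by Ville's maximal inequality [14]; see also Barron [15].

**Lemma 3.** *For a predictor $q$ and a fixed $j\ge0$, let*

$$
Z_j=\sup_{r\ge0}\ \log\frac{q(Y_{j+1}\cdots Y_{j+r})}{Q(Y^{j+r})/Q(Y^j)}.
$$

*Then $Z_j\ge0$, $EZ_j\le\log e$, and $EZ_j^2\le2(\log e)^2$.*

*Proof.* The ratio is a non-negative supermartingale in $r$ that starts at one. Hence $\Pr(Z_j>z)\le2^{-z}$, and integration gives both moment bounds. ∎

**Lemma 4.** *Every stationary ergodic source satisfies $\ell I_\infty\le\hat I_\ell+3$ for every $\ell\ge1$.*

*Proof.* Let $q$ attain $\hat H(Y(X^\ell))$. Put $S_t=-\log Q(Y^{M_t})$, which is non-decreasing in $t$. For every $t\ge0$,

$$
S_{t+\ell}-S_t\le-\log q\big(Y(X_{t+1}\cdots X_{t+\ell})\big)+Z_{M_t}.
$$

Sum over $0\le t<n$ and use stationarity to obtain

$$
\ell\,(ES_n-ES_\ell)\le n\hat H(Y(X^\ell))+E\sum_{t=0}^{n-1}Z_{M_t}.
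$$

Exactly $T_{j+1}-T_j$ values of $t\ge0$ have $M_t=j$. This gap is independent of $T_j$ and has second moment at most $2/p^2$. By the Cauchy–Schwarz inequality and Lemma 3,

$$
E\sum_{t=0}^{n-1}Z_{M_t}\le\sum_{j\ge0}E\big[\mathbf 1\{T_j<n\}(T_{j+1}-T_j)Z_j\big]
\le\frac{2\log e}p\sum_{j\ge0}\sqrt{\Pr(M_{n-1}\ge j)}.
$$

By Hoeffding's inequality, the last sum is at most $pn+o(n)$.

We have $ES_\ell\le H(Y^\ell)\le\ell$. Also, $Q/(n+1)$ is a probability distribution on the words of length at most $n$, so $H(Y(X^n))\le ES_n+\log(n+1)$. Therefore

$$
\limsup_{n\to\infty}\frac{H(Y(X^n))}n\le\frac{\hat H(Y(X^\ell))+2\log e}{\ell}.
$$

Given the input, disjoint blocks have independent outputs. When $\ell$ divides $n$, Lemmas 1 and 2 thus give

$$
H(Y(X^n)|X^n)\ge\frac n\ell\,\hat H(Y(X^\ell)|X^\ell).
$$

Subtract the two estimates and use $2\log e<3$. ∎

## III. The Cost of a Block Boundary

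Lemma 4 and (8) differ by $3+E\Lambda(X)$. The cost $\Lambda$ is not bounded in general: for a constant word of length $n$, it equals $H(M_n)$. This section shows that its mean is bounded for inputs that carry enough information.

Let $\operatorname{ed}$ be the edit distance, with unit cost for an insertion, a deletion, or a substitution. For two laws on words, let $\mathcal W$ be the minimum expected edit distance over their couplings. It satisfies the triangle inequality. We first record three facts about these distances.

**Lemma 5.** *If $\varphi$ is $1$-Lipschitz for $\operatorname{ed}$, then for every word $x$ and every $t>0$,*

$$
\Pr\big(|\varphi(Y(x))-E\varphi(Y(x))|\ge t\big)\le2\exp\Big(-\frac{t^2}{2(p|x|+t)}\Big).
$$

*In particular, this holds for the output length.*

*Proof.* Reveal the deletion indicators one at a time. Changing one indicator changes $\varphi(Y(x))$ by at most one. Each martingale increment therefore has modulus at most one and conditional variance at most $p$. Apply Freedman's inequality [16]. ∎

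**Lemma 6.** *If $A,B$ are random words with $E|B|\le\theta$ and $E\operatorname{ed}(A,B)\le\delta$, where $\theta>0$, then*

$$
H(A|B)\le\delta\big(2+\log(1+\theta)\big)+\log\big(e^2(1+\delta)\big).
$$

*Proof.* A word at distance $r$ from a word of length $b$ is specified by $r$ operations, read from left to right, and by the number of bits copied before each operation. There are four operations: delete, flip, insert $0$, and insert $1$. Hence the number of such words is at most

$$
4^r\binom{b+r}r\le4^r(1+\theta)^r(1+1/\theta)^b.
$$

Take the expected logarithm and add the entropy of $r$. ∎

**Lemma 7.** *Let $\sigma\ge2$ and $ps\le2\sigma$. There is a map $v\mapsto\bar v$ from $\{0,1\}^s$ to itself that takes at most $2^{O(\sigma^{17/16}\log\sigma)}$ values and satisfies $\mathcal W(W_v,W_{\bar v})\le4\sigma^{15/16}$ for every $v$.*

*Proof.* Put $\eta=\sigma^{-1/16}$. Divide $v$ into cells of $\lceil\eta/p\rceil$ bits, the last possibly shorter. Replace a cell of length $b$ by $0^{b-k}1^k$, where $k$ is its number of ones rounded down to a multiple of $\lceil\eta b\rceil$. There are at most $2\sigma/\eta+1$ cells, and each has at most $1/\eta+1$ possible replacements. This proves the bound on the number of values.

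The positions of a cell can be matched bijectively with those of its replacement so that fewer than $\eta b$ pairs disagree. Couple the channels by deleting matched positions together, and let $S$ be the number of surviving pairs.

If $S\le1$, the distance between the two cell outputs is at most the number of surviving pairs that disagree. If $S\ge2$, it is at most $S\le S(S-1)$. Since $(b-1)p<\eta$, the expected distance is at most

$$
\eta bp+b(b-1)p^2\le2\eta pb.
$$

The sum over the cells is at most $4\eta\sigma$. ∎

We now relate $\Lambda$ to shifts of the end of the input. Fix $x\in\{0,1\}^n$, and put $g=\lfloor1/p\rfloor$, so that $1/2\le pg\le1$. Call an integer $i$ with $1\le i\le n/g$ *ambiguous for $x$* if

$$
\sum_y\sqrt{W_x(y)\,W_{x^{n-ig}}(y)}>i^{-2}.\tag{9}
$$

Let $i^*(x)$ be the largest ambiguous integer, or zero if there is none.

**Lemma 8.** *Every word $x$ satisfies $\Lambda(x)\le\log(1+i^*(x))+O(1)$.*

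*Proof.* Apply Lemma 1 to $A=Y(x)$. If $y$ is a proper prefix of the output, classify the event by the position of the next surviving bit. This gives

$$
\pi(y)=W_x(y)+p\sum_{s=1}^nW_{x^{n-s}}(y).
$$

For $ig\le s<(i+1)g$, the last $s-ig$ bits of $x^{n-ig}$ are all deleted with probability at least $d^{g-1}\ge d^{d/p}\ge1/e$. Thus $W_{x^{n-s}}(y)\le eW_{x^{n-ig}}(y)$.

Put $\Gamma_i=W_{x^{n-ig}}(A)/W_x(A)$ for $0\le i\le n/g$. Since $pg\le1$, we have $1/\lambda(A)\le1+e\sum_i\Gamma_i$. Split the sum at $i^*$, and use $\ln(1+u)\le\sqrt u$ on the second part:

$$
\log\frac1{\lambda(A)}\le\log\Big(1+e\sum_{i\le i^*}\Gamma_i\Big)+\sqrt e\,(\log e)\sum_{i>i^*}\sqrt{\Gamma_i}.
$$

Every $\Gamma_i$ has mean at most one, and $E\sqrt{\Gamma_i}\le i^{-2}$ for $i>i^*$. Jensen's inequality and (7) finish the proof. ∎

The next lemma shows that a large ambiguous shift forces approximate periodicity. Tests that locate a position in a trace also appear in the reconstruction of uniformly random strings [17], [18]. Here the string is arbitrary.

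**Lemma 9.** *Let $\sigma$ exceed a sufficiently large absolute constant, and put $N=\lceil\sigma^{1/8}\rceil$. Suppose that $i\in[\sigma,2\sigma)$ is ambiguous for $x\in\{0,1\}^n$. Then $2N\sigma g\le n$. Moreover, if $x$ ends with $v_N\cdots v_2v_1$, where each $v_r$ has length $s=ig$, then*

$$
\mathcal W(W_{v_1},W_{v_r})\le\sigma^{3/4}\qquad(1\le r\le N).
$$

*Proof.* Note that $\sigma/2\le ps\le2\sigma$. If some test distinguishes $W_x$ from $W_{x^{n-s}}$ with both error probabilities at most $\epsilon$, then the sum in (9) is at most $2\sqrt\epsilon$, by the Cauchy–Schwarz inequality. For large $\sigma$, a test with $\epsilon=\exp(-\Omega(\sigma^{1/8}))$ therefore contradicts ambiguity.

Suppose first that $n<2N\sigma g$. Then $pn=O(\sigma^{9/8})$, while the two mean output lengths differ by $ps\ge\sigma/2$. By Lemma 5, thresholding the length has error $\exp(-\Omega(\sigma^{7/8}))$. This proves the first claim.

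For the second claim, it suffices to show that $\mathcal W(W_{v_r},W_{v_{r+1}})\le\Delta:=\sigma^{5/8}$ for each $r<N$. Suppose this fails for some $r$. Kantorovich duality on the words of length at most $n$ gives a $1$-Lipschitz function $\varphi$ with

$$
E\varphi(Y(v_r))-E\varphi(Y(v_{r+1}))>\Delta.
$$

Put $a=\lfloor(r-1)ps\rfloor$ and $b=\lfloor rps\rfloor$. Let $\psi(y)$ be the subword of $y$ at positions $a+1,\dots,b$ counted from the right, omitting positions that do not exist.

On input $x$, the output of $v_r$ occupies positions $A+1,\dots,B$ from the right, where $A$ and $B$ are binomial with means $(r-1)ps$ and $rps$. Hence

$$
\operatorname{ed}\big(\psi(Y(x)),Y(v_r)\big)\le|A-a|+|B-b|.
$$

Apply Lemma 5 with $t=\Delta/10$ to $A$, to $B$, and to $\varphi(Y(v_r))$. Since $\Delta^2/(N\sigma)=\Omega(\sigma^{1/8})$, outside an event of probability $\exp(-\Omega(\sigma^{1/8}))$ we have

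$$
\big|\varphi(\psi(Y(x)))-E\varphi(Y(v_r))\big|\le3t+2<\Delta/2.
$$

On input $x^{n-s}$, the $r$-th segment from the right is $v_{r+1}$. The same argument places $\varphi(\psi(Y(x^{n-s})))$ within $\Delta/2$ of $E\varphi(Y(v_{r+1}))$. Thresholding $\varphi\circ\psi$ at the midpoint of the two means gives the forbidden test. ∎

We can now prove the estimate on which our convergence results rest.

**Lemma 10.** *There is an absolute constant $K_0$ with the following property. If a random input $X$ of length $n$ satisfies*

$$
I_\ell\ge\ell C-1-\sqrt{p\ell}\qquad\text{for all }1\le\ell\le n,\tag{10}
$$

*then $E\Lambda(X)\le K_0$.*

*Proof.* Let $\sigma$ be a power of two that exceeds a large absolute constant. Let $\mathcal B$ be the event $\sigma\le i^*(X)<2\sigma$, and let $\beta$ be its probability. We show that

$$
\beta=O(\sigma^{-1/2}).\tag{11}
$$

Summing over the powers of two then gives $E\log(1+i^*(X))=O(1)$, and Lemma 8 yields the result.

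Assume $\beta>0$. Put $N=\lceil\sigma^{1/8}\rceil$ and $\ell=N\sigma g$. Lemma 9 gives $\ell\le n$. Let $Y'$ be the output of the last $\ell$ input bits.

We first work under the law conditioned on $\mathcal B$. Let $v_1,\dots,v_N$ be the segments of Lemma 9 for $i=i^*(X)$, and let $Y^{(1)},\dots,Y^{(N)}$ be their outputs. Define $V=(i^*(X),\bar v_1)$, using the map of Lemma 7. This is a function of $X$, and

$$
H(V)=O(\sigma^{17/16}\log\sigma).
$$

The segments cover the last $\ell$ input bits. Thus $Y'$ is determined by their outputs and by $|Y'|$. The segment outputs are independent given $X$, so

$$
I(X;Y')\le H(V)+H(|Y'|)+\sum_{r=1}^NI(X;Y^{(r)}|V).\tag{12}
$$

Fix $r$. By Lemmas 7 and 9, for each value of $X$ we can couple $Y^{(r)}$ with a word $\tilde Y$ of law $W_{\bar v_1}$ at expected edit distance at most $5\sigma^{15/16}$. The law of $\tilde Y$ given $X$ depends only on $V$, so $I(X;\tilde Y|V)=0$. Lemma 6 with $\theta=2\sigma$ now gives

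$$
I(X;Y^{(r)}|V)\le I(X;Y^{(r)}|\tilde Y,V)\le H(Y^{(r)}|\tilde Y)=O(\sigma^{15/16}\log\sigma).
$$

Since $H(|Y'|)=O(\log\sigma)$, the right side of (12) is $O(\sigma^{17/16}\log\sigma)$. By (2), however, $\ell C\ge\sigma^{9/8}/18$. For large $\sigma$, the mutual information conditioned on $\mathcal B$ is therefore at most $\ell C/2$.

Conditioned on the complement of $\mathcal B$, it is at most $\ell C_4(\ell)\le\ell C+\log(e(1+p\ell))$, by (3). Conditioning on the indicator of $\mathcal B$ lowers the mutual information by at most one bit. Under the original law we thus have

$$
I_\ell\le1+\ell C-\beta\,\ell C/2+\log(e(1+p\ell)).
$$

Comparing this with (10) and using (2) again,

$$
\beta\le\frac{18\,\big(2+\sqrt{p\ell}+\log(e(1+p\ell))\big)}{p\ell}.
$$

Since $p\ell\ge\sigma/2$, this proves (11). ∎

## IV. The First Upper Bound

For a law $P$ on $\{0,1\}^L$, recall that $I_\ell$ and $\hat I_\ell$ refer to the last $\ell$ bits. Define

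$$
\overline C_L=\max_P\ \min_{1\le\ell\le L}\ \frac1\ell\min\big\{I_\ell,\ \hat I_\ell+3\big\}.\tag{13}
$$

By (6), each term is an explicit continuous function of $P$, computed from the transition probabilities of blocks of at most $L$ bits. Each term is also concave in $P$. Thus (13) is a concave maximization over the same simplex as $C_4(L)$, and it involves no unknown constant.

**Theorem 1.** *For every $d\in(0,1)$ and every $L\ge1$,*

$$
C\ \le\ \overline C_{L+1}\ \le\ \overline C_L\ \le\ \min\Big\{C_4(L),\ C+\frac KL\Big\},
$$

*where $K=K_0+3$ is an absolute constant.*

*Proof.* Take $P$ to be the law of $L$ consecutive bits of a stationary ergodic source. By (5) and Lemma 4, every term in (13) is at least $I_\infty$. Taking the supremum over the sources gives $\overline C_L\ge C$.

Given a law on $L+1$ bits, its marginal on the last $L$ bits has the same terms for $\ell\le L$. This proves monotonicity. The term $I_L/L$ shows that $\overline C_L\le C_4(L)$.

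Finally, let $P$ attain the maximum in (13). Then $I_\ell\ge\ell\,\overline C_L\ge\ell C$ for every $\ell\le L$, so Lemma 10 applies. For this law,

$$
L\,\overline C_L\le\hat I_L+3=\hat H(Y)-H(Y|X)+E\Lambda(X)+3\le\hat H(Y)-H(Y|X)+K.\tag{14}
$$

By (8), the last expression is at most $LC+K$. ∎

## V. The Second Upper Bound

We next fix the number of received bits. For a stationary infinite input $X$, put

$$
u_k=I(X;Y_k|Y^{k-1}),\qquad a_k=u_1+\dots+u_k=I(X;Y^k),
$$

and define

$$
\widetilde C_m=p\,\sup_{X\text{ stationary}}u_m.
$$

This bound is essentially the starting point of Papailiopoulos [7, Sec. 4]. There, the output entropy is further bounded by a cross-entropy, and the result is relaxed to finite tests. Our contribution is the rate at which the exact value $\widetilde C_m$ converges. We do not estimate the loss in those finite tests.

**Theorem 2.** *There is an absolute constant $K'$ such that, for every $d\in(0,1)$ and every $m\ge1$,*

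$$
C\ \le\ \widetilde C_{m+1}\ \le\ \widetilde C_m\ \le\ C+\frac{K'p}m\ \le\ C\Big(1+\frac{9K'}m\Big).
$$

*Proof.* The sequence $Y_2,Y_3,\dots$ is the output of $X$ shifted by the independent time $T_1$. Hence the output is stationary, and $H(Y_k|Y^{k-1})$ is non-increasing. Also,

$$
H(Y_{k+1}|Y^k,X)\ge H(Y_{k+1}|Y^k,X,T_1)=H(Y_k|Y^{k-1},X).
$$

Thus $1\ge u_1\ge u_2\ge\cdots\ge0$, which gives monotonicity.

The word $Y(X^n)$ is determined by $Y^k$, by $M_n$, and by $(M_n-k)_+$ further bits. With $k=\lceil pn\rceil$, this yields

$$
I_n\le a_k+o(n)\le pn\,u_m+o(n).
$$

By (5), $C\le\widetilde C_m$. The last inequality of the theorem follows from (2).

It remains to take a stationary input with $u_m\ge C/p$ and show that $u_m\le C/p+O(1/m)$. We proceed in three steps.

*Step 1: fixed input lengths.* Let $\ell\le m/p$ and $k=\lfloor p\ell\rfloor$. The word $Y^k$ is determined by $Y(X^\ell)$ and $(k-M_\ell)_+$ further bits. Since $C\le p$,

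$$
I_\ell\ge a_k-E(k-M_\ell)_+\ge kC/p-\sqrt{p\ell}\ge\ell C-1-\sqrt{p\ell}.
$$

Lemma 10 and (8) therefore give $\hat I_n\le nC+K_0$ for every $n\le m/p$.

Let $Q_X(y)=\Pr(Y^{|y|}=y\mid X)$, and put

$$
\iota_k=\log\frac{Q_X(Y^k)}{Q(Y^k)},
$$

so that $E\iota_k=a_k$. Lemma 3 with $j=0$ gives

$$
E[-\log Q(Y^{M_n})]\le\hat H(Y(X^n))+\log e.
$$

Since $Q_X$ is a predictor for each value of $X$,

$$
E[-\log Q_X(Y^{M_n})]\ge\hat H(Y(X^n)|X^n).
$$

Consequently,

$$
E\,\iota_{M_n}\le nC+K_0+\log e\qquad(0\le n\le m/p).\tag{15}
$$

The increment $\delta_k=\iota_k-\iota_{k-1}$ has mean $u_k$. It is a difference of two conditional self-informations of a single bit, so $E\delta_k^2=O(1)$.

*Step 2: a covariance bound.* We claim that

$$
\gamma_k:=E\big[\iota_k\,(T_k-k/p)\big]\le k/p.\tag{16}
$$

Let $d'\in(d,1)$ and $p'=1-d'$. Let $E'$ and $a_k'$ refer to the same input sent through the channel with parameter $d'$, and keep the function $\iota_k$ unchanged. The difference $a'_k-E'\iota_k$ is the mean divergence between the two posterior laws of $X$, so it is non-negative.

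The new output is obtained by retaining each bit of the old output with probability $p'/p$. Producing $k$ new bits uses a number of old bits that is independent of $(X,Y)$, is at least $k$, and has mean $kp/p'$. Since $u_j\le1$ for all $j$, data processing gives

$$
E\Big[\iota_k\,(p'/p)^k(d'/d)^{T_k-k}\Big]=E'\iota_k\le a_k'\le a_k+k(p/p'-1).
$$

The outer expressions agree at $d'=d$. Comparing their right derivatives gives $\gamma_k/d\le k/p$, which implies (16). Differentiation under the expectation is valid because $\iota_k$ is square integrable and $T_k$ has a finite exponential moment.

*Step 3: a random input length.* Put $\omega(t)=(1-pt/m)_+^2$. Let $\nu$ be an independent non-negative integer with $\Pr(\nu\ge t)=\omega(t)$ for integers $t\ge0$. Then $\nu\le m/p$ and $E\nu\le m/(3p)$. Since $M_\nu\ge k$ exactly when $\nu\ge T_k$, averaging (15) gives

$$
\sum_{k\ge1}E[\delta_k\,\omega(T_k)]=E\,\iota_{M_\nu}\le\frac{mC}{3p}+O(1).\tag{17}
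$$

For $k>2m$, Lemma 5 gives $\Pr(T_k<m/p)\le2e^{-k/8}$. By the Cauchy–Schwarz inequality, these values of $k$ contribute $O(1)$ in absolute value.

For $k\le2m$, expand

$$
\omega(T_k)=\omega(k/p)+\omega'(k/p)(T_k-k/p)+R_k,\qquad|R_k|\le\frac{(pT_k-k)^2}{m^2}.
$$

We have $E(pT_k-k)^4=O(k^2)$, uniformly in $p$. Hence $E|\delta_kR_k|=O(k/m^2)$, and the remainders also contribute $O(1)$.

The constant terms contribute

$$
\sum_{k=1}^mu_k(1-k/m)^2\ge u_m(m/3-1).
$$

For the linear terms, the gap $T_k-T_{k-1}$ is independent of $\iota_{k-1}$ and has mean $1/p$. Thus $E[\delta_k(T_k-k/p)]=\gamma_k-\gamma_{k-1}$. Summation by parts and (16) give

$$
-\frac{2p}m\sum_{k=1}^m\Big(1-\frac km\Big)(\gamma_k-\gamma_{k-1})=-\frac{2p}{m^2}\sum_{k=1}^{m-1}\gamma_k\ge-1.
$$

Substituting these estimates in (17) yields $mu_m/3\le mC/(3p)+O(1)$, as required. ∎

## VI. Discussion of the Genie-Aided Bounds

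We first show that $C_4$ cannot satisfy the uniform guarantee of Theorem 1. Since $C_3\ge C_4$ at each block length [2], the same conclusion holds for $C_3$.

We use two results of Kanoria and Montanari, [10, Theorem 1.1] and [9, Lemma III.1]. They show that the capacity and the rate of independent uniform input bits both have the expansion $1+d\log d-A_1d+O_\epsilon(d^{2-\epsilon})$ as $d\to0$. This holds for every $\epsilon>0$, with the same constant $A_1$.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $d_0>0$ such that, whenever $d<d_0$ and $L\le d^{-(2-\epsilon)}$,*

$$
H(M_L)-K_0-4\ \le\ L\,(C_4(L)-C)\ \le\ H(M_L).\tag{18}
$$

*Consequently, as $L\to\infty$,*

$$
\Big(\frac14-o(1)\Big)\frac{\log L}L\ \le\ \sup_{0<d<1}\big(C_4(L)-C\big)\ \le\ \Big(\frac12+o(1)\Big)\frac{\log L}L.\tag{19}
$$

*Proof.* The upper bounds follow from (3) and $H(M_L)\le\frac12\log L+O(1)$.

Take independent uniform input bits. The quoted results, applied with $\epsilon/2$, give $L(C-I_\infty)\le1$ in the stated range once $d_0$ is small enough. By (5), $I_\ell\ge\ell C-1$ for every $\ell\le L$, so Lemma 10 applies.

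Given its length, the output is uniform. Hence $H(Y)=pL+H(M_L)$, while (6) gives $\hat H(Y)=pL$. Using Lemma 4,

$$
L\,C_4(L)\ge I_L=\hat I_L+H(M_L)-E\Lambda(X)\ge LC-4+H(M_L)-K_0.
$$

This proves (18).

The largest probability of the binomial law is $O((Lpd)^{-1/2})$, so $H(M_L)\ge\frac12\log(Lpd)-O(1)$. For large $L$, the choice $d=L^{-1/(2-\epsilon)}$ in (18) gives

$$
L\,(C_4(L)-C)\ge\frac{1-\epsilon}{2(2-\epsilon)}\log L-O(1).
$$

Letting $\epsilon\to0$ proves (19). ∎

We turn to Conjecture 2 of [2]. Let $f(L,L-1)$ be the capacity of the channel that deletes one uniformly chosen bit out of $L$, and put

$$
\tilde\alpha(L,1)=L-1-f(L,L-1).
$$

Fertonani and Duman showed that $(1-C_3)/d$ tends to $1+\tilde\alpha(L,1)$ as $d\to0$. They conjectured that $\tilde\alpha(L,1)$ is non-decreasing in $L$.

**Theorem 4.** *For every $L\ge1$, we have $\tilde\alpha(L+1,1)\ge\tilde\alpha(L,1)$. The inequality is strict for $L\ge2$.*

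*Proof.* For a word $x$, let $\rho(x)$ be the entropy of the index of the run that contains a uniformly chosen position. Two single deletions give the same word exactly when they fall in the same run. Thus $\rho(x)$ is the output entropy of the single-deletion channel on input $x$.

Let $X$ attain $f(L+1,L)$, with output $Y$. Obtain $Y'$ by deleting from $Y$ an independent uniform position $J$. Given $J$, the word $Y$ is determined by $Y'$ and one bit. Hence $H(Y')\ge H(Y'|J)\ge H(Y)-1$. Using $Y$ as an input of length $L$, we get

$$
f(L,L-1)\ge I(Y;Y')\ge H(Y)-1-E\rho(Y).\tag{20}
$$

Fix $x$ of length $L+1$. Let $U$ be the deleted position, and let $U'$ be uniform among the other positions. Let $G$ be the index of the run of $x$ that contains $U'$. The run of $Y$ that contains this bit is determined by $(U,G)$. Since $U'$ is uniform over all positions,

$$
E[\rho(Y)\mid X=x]\le H(G|U)\le H(G)=\rho(x).\tag{21}
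$$

As $f(L+1,L)=H(Y)-E\rho(X)$, inequalities (20) and (21) give

$$
f(L+1,L)\le f(L,L-1)+1,
$$

which is the first claim.

If $x$ is not constant, then $G$ and $U$ are dependent, and (21) is strict. This gives strictness unless $X$ is supported on the two constant words. In that case $f(L+1,L)\le1$, whereas $f(L,L-1)+1\ge2$ for $L\ge2$. ∎

## VII. A Matching Lower Bound

The inequality (8) suggests the concave maximization

$$
\underline C_L=\frac1L\max_P\big[\hat H(Y)-H(Y|X)\big]
$$

over the laws on $\{0,1\}^L$.

**Theorem 5.** *For every $d\in(0,1)$ and every $L\ge1$, with $K$ as in Theorem 1,*

$$
\max\Big\{C_4(L)-\frac{H(M_L)}L,\ \ \overline C_L-\frac KL\Big\}\ \le\ \underline C_L\ \le\ C.
$$

*Proof.* The upper inequality is (8). By (7), every input satisfies $\hat H(Y)\ge H(Y)-H(M_L)$, which gives the first term of the maximum. The second term follows from (14). ∎

Theorems 1 and 5 together prove (4). Both ends of the new interval can be computed without knowing $K$, which enters only in the guarantee on its width.

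## VIII. Conclusions

Two concave maximizations over $L$-bit inputs enclose the capacity of the binary deletion channel in an interval of width $O(1/L)$, uniformly in the deletion probability. This interval always lies inside that of Fertonani and Duman, whose upper end has worst-case error of order $(\log L)/L$. The same estimate of the boundary cost gives relative error $O(1/m)$ for the stationary bound based on $m$ received bits.

Three questions are not settled here. We have not sought a small value of $K$. The lower bound in (19) uses deletion probabilities that depend on $L$, so it does not determine the error of $C_4$ at a fixed $d$. Finally, although our two upper bounds are monotone, we have not proved Conjecture 1 of [2], which asserts monotonicity of the four original bounds.
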